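# A Short Proof of Posterior Consistency in High-Dimensional Bayesian Vector Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ghosh, Khare, and Michailidis showed that, under a matrix normal prior, the posterior of a Gaussian vector autoregression is consistent in spectral norm when the dimension $p$ is $o(n)$. We give a short proof of this theorem under weaker assumptions. A posterior draw nearly minimizes a matrix-valued ridge criterion, and the residual part of that criterion is uniformly close to its expectation. Consistency follows from one chain of matrix inequalities. The only nonelementary input is the bound on the expected norm of a matrix with independent standard normal entries. We also show that the companion theorem for scale mixtures of normals is false as stated. We prove a corrected version that covers Wishart, row-wise multivariate $t$, and group lasso priors.

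**KEYWORDS:** Decoupling; Matrix normal prior; Posterior consistency; Vector autoregressive models

## 1. Introduction

Vector autoregressive (VAR) models are routinely fitted to large panels of time series, and Bayesian shrinkage is a standard way to cope with their many parameters (Bańbura, Giannone, and Reichlin 2010). Their theory is harder than that of linear regression, because the design matrix $X$ has dependent rows and also depends on the error matrix $E$.

Frequentist analyses usually treat $X'X$ and $X'E$ separately. Basu and Michailidis (2015) combine spectral density bounds with the Hanson–Wright inequality and discretization. Simchowitz et al. (2018) use a small-ball method with martingale bounds. Ziemann (2022) gives a more elementary Gaussian argument, based on exponential moments, coverings, and a self-normalized inequality. Its sample size requirement contains a logarithmic factor.

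On the Bayesian side, Ghosh, Khare, and Michailidis (2019), henceforth GKM, proved posterior consistency for a matrix normal prior when $p=o(n)$. This is their Theorem 1, which they present as their main theoretical result. As the article describes it, the proof rests on two concentration inequalities, one for $X'X$ and one for $X'E$, developed in a supplement that we have not consulted. Their Theorem 2 asserts the same conclusion for general scale mixtures. Sarkar, Khare, and Ghosh (2023) obtain related results for regression with independent observations.

In this article we prove Theorem 1 of GKM in full by a shorter route. Let $Q(B)$ be the matrix-valued ridge criterion and let $\Phi_0$ be the true coefficient matrix. We use two facts.

1. A posterior draw $\Phi$ satisfies $Q(\Phi)\preceq(1+\eta)Q(\Phi_0)$. Here $\eta$ is small, and its law depends only on $n$, $p$, and the lag order.
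2. For all $B$ at once, the residual matrix at $B$ is within a factor $1\pm o_P(1)$ of its expectation.

The theorem follows by putting these side by side. We need no bias–variance decomposition and no separate estimates of the Gram matrix, the cross term, or the posterior of the error covariance. The second fact comes from Jensen's inequality and Parseval's identity, with no tail inequality, covering, or martingale argument.

Several ingredients are borrowed. Comparing near-minimizers through a uniform multiplicative bound is the standard argument for sketched least squares (Sarlós 2006). The decoupling and self-bounding steps of Appendix A.1 follow van Handel (2017, sec. 5). The closest time series result is that of Han and Li (2020, Proposition 4.6), who adapt van Handel's argument and obtain a bound involving sums of norms of autocovariances. We instead remove the dependence in one step by adding independent Gaussian noise, a classical device (Anderson 1955). The variance bound in Appendix A.2 is a version of Proposition 2.3 of Basu and Michailidis (2015). All these steps are proved below.

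Section 2 sets up the model. Sections 3.1 and 3.2 state the two facts and the main theorem, and **Appendices A and B contain its entire proof**. Sections 3.3 and 3.4, with Appendix C, give a counterexample to Theorem 2 of GKM and a corrected statement. Section 4 discusses limitations.

### 1.1. Notation

We write $\|A\|$, $\|A\|_F$, $|A|$, and $A'$ for the spectral norm, Frobenius norm, determinant, and transpose. The relation $A\preceq B$ means that $B-A$ is positive semidefinite, and $e_j$ is the $j$th unit vector. Gamma laws are given by shape and rate. A *standard* Gaussian matrix has independent $N(0,1)$ entries. If $G$ is standard of size $a\times b$, then

$$\mathbb E\|G\|\le\sqrt a+\sqrt b \tag{1}$$

(Davidson and Szarek 2001, Theorem II.13).

## 2. Model Formulation

We observe $\mathcal Y=(X^0,\dots,X^{n+d-1})$ from the centered stationary Gaussian process

$$X^t=\sum_{i=1}^dA_iX^{t-i}+\varepsilon^t$$

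in $\mathbb R^p$. The error $\varepsilon^t\sim N_p(0,\Sigma_0)$ is independent of the past, and $\Sigma_0$ is positive definite. The lag $d$ is fixed, while $p$, the true parameters, and the priors may depend on $n$. Since $p=o(n)$ in all our results, we assume throughout that $n>(d+1)p$.

Let $x_t\in\mathbb R^{dp}$ stack $X^{t-1},\dots,X^{t-d}$, and put $C=\operatorname{Cov}(x_t)$. Let $Y$, $X$, and $E$ have rows $(X^t)'$, $x_t'$, and $(\varepsilon^t)'$ for $d\le t\le n+d-1$. Then

$$Y=X\Phi_0+E,\qquad \Phi_0'=[A_1\ \cdots\ A_d].$$

As in GKM, the likelihood is conditional on the first $d$ observations.

Write $\mathbb E_0$ for expectation under the true model and $\Pi_n(\cdot\mid\mathcal Y)$ for the posterior. We call the posterior *consistent* if

$$\mathbb E_0\big[\Pi_n(\|\Phi-\Phi_0\|>\epsilon\mid\mathcal Y)\big]\to0\quad\text{for every }\epsilon>0. \tag{2}$$

Let $P$ be the joint law obtained by drawing the data from the true model and then the parameters from the posterior. Then (2) says exactly that $\|\Phi-\Phi_0\|=o_P(1)$.

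### 2.1. Stability of the VAR(d) Process

In companion form,

$$x_t=\tilde Ax_{t-1}+\omega_t,\qquad 
\tilde A=\begin{bmatrix}A_1\ \cdots\ A_{d-1}&A_d\\ I_{(d-1)p}&0\end{bmatrix},\qquad
\omega_t=\begin{bmatrix}\varepsilon^{t-1}\\0\end{bmatrix}.$$

The process is *stable* if $\tilde A$ has spectral radius less than one. In that case $x_t=\sum_{j\ge0}\tilde A^j\omega_{t-j}$. Let $\mu_{\min}$ and $\mu_{\max}$ be the smallest and largest squared singular values of $I-e^{-i\theta}\tilde A$ over $\theta\in[-\pi,\pi]$.

GKM state their root condition on the unit circle only, but in this model nothing is lost by our definition. Indeed, $C=\tilde AC\tilde A'+\operatorname{Cov}(\omega_t)$. A left eigenvector of $\tilde A$ with eigenvalue of modulus at least one would therefore have first block zero, and the companion form would force all its blocks to vanish.

## 3. Bayesian Estimation and Posterior Consistency

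### 3.1. Nonhierarchical Matrix Normal Prior

For a given positive definite $dp\times dp$ matrix $U$, the prior is

$$\operatorname{vec}(\Phi)\mid\Sigma\sim N(0,\Sigma\otimes U^{-1}),\qquad \pi(\Sigma)\propto1. \tag{3}$$

For $B\in\mathbb R^{dp\times p}$, define

$$Q(B)=(Y-XB)'(Y-XB)+B'UB.$$

Put $H=X'X+U$, $\hat\Phi=H^{-1}X'Y$, and $S=Q(\hat\Phi)$. Completing the square gives

$$Q(B)=S+(B-\hat\Phi)'H(B-\hat\Phi)\succeq S. \tag{4}$$

Our first lemma, proved in Appendix B.1, says that a posterior draw nearly attains this minimum.

**Lemma 1.** Let $\nu=n-p-1$. Let $G$ be a standard $dp\times p$ Gaussian matrix and let $W\sim\mathrm{Wishart}_p(\nu,I)$, independent of each other and of the data. The posterior under (3) is almost surely proper, and

$$\Sigma=S^{1/2}W^{-1}S^{1/2},\qquad\Phi=\hat\Phi+H^{-1/2}G\Sigma^{1/2} \tag{5}$$

is a draw from it. This draw satisfies

$$Q(\Phi)\preceq(1+\eta)Q(\Phi_0),\qquad\eta=\|G\|^2/\lambda_{\min}(W).$$

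The second lemma, proved in Appendix A.2, does not involve the prior. Define

$$R(B)=\Sigma_0+(B-\Phi_0)'C(B-\Phi_0),\qquad M=1+\frac{\|\Sigma_0\|}{\lambda_{\min}(C)\,\mu_{\min}}.$$

**Lemma 2.** For a stable process, there is a random variable $D\ge0$, determined by the data, such that simultaneously for all $B$,

$$(1-D)R(B)\preceq\frac1n(Y-XB)'(Y-XB)\preceq(1+D)R(B).$$

Moreover, $\mathbb E_0D\le r+r^2$, where $r=4\sqrt{M(d+1)p/n}$.

### 3.2. Assumptions for Posterior Consistency

The following are the assumptions of GKM, with their labels.

**Assumption A1.** The process is stable.

**Assumption A2.** $(1+\mu_{\max})/\mu_{\min}=O\big((n/p)^{1/5}\big)$.

**Assumption A3.** $\inf_n\lambda_{\min}(C)>0$ and $\|\Sigma_0\|=O(1)$.

**Assumption A4.** $\|\Phi_0'U\Phi_0\|=o(n)$ and $\|U\Phi_0\|=o(n)$.

**Assumption A5.** $p=o(n)$.

**Theorem 1 (Nonhierarchical prior; GKM, Theorem 1).** Under A1–A5, the posterior arising from (3) satisfies (2).

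The proof is in Appendix B.2.

**Remark 1.** The proof does not use the second half of A4. It uses A2 only through the weaker condition $p/(n\mu_{\min})\to0$. GKM also define an almost sure notion of consistency, although their theorem is stated as (2). Appendix B.3 shows that the almost sure version holds as well under A1–A5.

### 3.3. Hierarchical Normal-Mixture Prior

Now let (3) hold conditionally on $U$, and give $U$ a proper prior $\pi_{\rm scl}$. Theorem 2 of GKM asserts (2) under the following conditions.

**Assumptions B1 and B2.** These are A1 and A2.

**Assumption B3.** A3 holds and $\|C\|=O(1)$.

**Assumption B4.** $\|\Phi_0\|=O(1)$.

**Assumption B5.** $p=o(n/\log n)$.

**Assumption B6.** $\liminf_n\pi_{\rm scl}(\|U\|>\alpha)>0$ for some $\alpha>0$, and $\pi_{\rm scl}(\|U\|>\beta n)\to0$ for every $\beta>0$.

These conditions are not sufficient.

**Proposition 1 (Counterexample).** Let $d=1$, $\Sigma_0=I$, $\Phi_0=\frac12e_1e_1'$, and $\sqrt n\le p=o(n/\log n)$. Let $U=uV$, where $u$ is standard exponential and $V$ is independent of $u$, with any law on $\{I\preceq V\preceq2I\}$. Then B1–B6 hold, but (2) fails.

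The proof is in Appendix C.1. Taking $V=I$ gives a spherical multivariate $t$ prior for $\Phi\Sigma^{-1/2}$. If $V$ has a density, then $U$ has a density on the positive definite cone, as in GKM's formulation. The example also satisfies the first half of B6 with $\lambda_{\min}(U)$ in place of $\|U\|$.

The failure occurs because the $p^2-1$ zero coefficients push the shared precision $u$ up to order $n$ or more, which biases the one nonzero coefficient. For related limitations of common-scale priors with independent data, see Bhattacharya et al. (2012) and Sparks, Khare, and Ghosh (2015).

### 3.4. Corrected Assumptions for Posterior Consistency

The conclusion is restored if the tail condition in B6 holds under the posterior.

**Assumption B6′.** $\mathbb E_0[\Pi_n(\|U\|>\beta n\mid\mathcal Y)]\to0$ for every $\beta>0$.

**Theorem 2 (Hierarchical prior).** Assume B1–B4 and $p=o(n)$. Then B6′ implies (2). Each of the following conditions on the prior implies B6′.

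(a) $\pi_{\rm scl}$ is supported on $\{\|U\|\le b_n\}$, where $b_n=o(n)$.

(b) $\pi_{\rm scl}$ is $\mathrm{Wishart}_{dp}(a,V)$, where $(a+p)\|V\|=o(n)$.

(c) $U$ is block diagonal with blocks $u_gI_{m_g}$, where the $u_g\sim\pi_g$ are independent. The measures $u^{m_gp/2}\pi_g(du)$ are finite, and their normalizations $q_g$ satisfy $\max_gq_g(u>\beta n)\to0$ for every $\beta>0$.

The proof is in Appendix C.2. We record three consequences.

- *General mixtures.* Under B6, a diagonal argument gives $b_n=o(n)$ with $\pi_{\rm scl}(\|U\|>b_n)\to0$. By (a), every prior allowed by GKM gives a consistent posterior once a set of vanishing prior mass is removed.
- *Row-wise multivariate $t$.* If $m_g=1$ and $u_g\sim\mathrm{Gamma}(\alpha_g,\lambda_g/2)$, then $q_g$ has mean $(2\alpha_g+p)/\lambda_g$. Condition (c) holds when these means are uniformly $o(n)$, and in particular for fixed hyperparameters.
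- *Group lasso.* The prior density proportional to $\exp(-\sum_g\lambda_g\|\Phi_{[g]}\Sigma^{-1/2}\|_F)$, where $\Phi_{[g]}$ is the $g$th block of rows, corresponds to $1/u_g\sim\mathrm{Gamma}((m_gp+1)/2,\lambda_g^2/2)$ (Kyung et al. 2010). Here $q_g$ is the law of $\lambda_g^2/\chi_1^2$, so (c) holds when $\max_g\lambda_g^2=o(n)$. GKM print the shape $(m_g+1)/2$, which yields this density only when $p=1$.

## 4. Discussion

The proof treats the prior and the temporal dependence separately. The prior enters through Lemma 1, which holds for every $U$. The dependence enters Lemma 2 through the single number $M$. For hierarchical priors, the remaining task is to control the posterior of $U$, and Proposition 1 shows that B6 does not achieve this.

The argument uses Gaussianity and is not designed to give the optimal contraction rate. Theorem 2 does not settle consistency for the untruncated horseshoe and similar priors, for which the measures in (c) can be infinite.

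## Appendix A: Concentration

### A.1. Gaussian Matrices with Dependent Entries

**Proposition A.1.** Let $Z$ be an $n\times m$ matrix, $m\le n$, with centered jointly Gaussian entries. Suppose that $\mathbb EZ'Z=nI$ and $\operatorname{Cov}(\operatorname{vec}Z)\preceq MI$. Then

$$\delta:=\mathbb E\|Z'Z/n-I\|\le r+r^2,\qquad r=4\sqrt{Mm/n}.$$

*Proof.* Let $\tilde Z$ be an independent copy of $Z$, and let $G$ be a standard $n\times m$ Gaussian matrix independent of $Z$. Then

$$n\delta\ \le\ \mathbb E\|Z'Z-\tilde Z'\tilde Z\|\ \le\ 2\,\mathbb E\|Z'\tilde Z\|\ \le\ 2\sqrt M\,\mathbb E\|Z'G\|\ \le\ 4\sqrt{Mm}\;\mathbb E\|Z\|.$$

The four steps are justified as follows.

1. Apply Jensen's inequality conditionally on $Z$.
2. The matrices $Z_\pm=(Z\pm\tilde Z)/\sqrt2$ are independent copies of $Z$, and $Z'Z-\tilde Z'\tilde Z=Z_+'Z_-+Z_-'Z_+$.
3. Let $N$ be an independent centered Gaussian matrix with $\operatorname{Cov}(\operatorname{vec}N)=MI-\operatorname{Cov}(\operatorname{vec}Z)$. Then $\tilde Z+N$ has the law of $\sqrt M\,G$. Apply Jensen's inequality to $N$.
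4. Write $Z=OT$, where $O$ has $m$ orthonormal columns and $\|T\|=\|Z\|$. Given $Z$, the matrix $O'G$ is standard of size $m\times m$, so (1) applies.

Finally, $(\mathbb E\|Z\|)^2\le\mathbb E\|Z'Z\|\le n(1+\delta)$. Hence $\delta^2\le r^2(1+\delta)$, which gives $\delta\le r+r^2$. ∎

### A.2. Proof of Lemma 2

Put

$$Z=\big[XC^{-1/2}\quad E\Sigma_0^{-1/2}\big],\qquad D=\|Z'Z/n-I\|,\qquad K=\begin{bmatrix}C^{1/2}(\Phi_0-B)\\ \Sigma_0^{1/2}\end{bmatrix}.$$

Then $Y-XB=ZK$ and $K'K=R(B)$, which gives the two-sided inequality. The matrix $Z$ is centered Gaussian, and $\mathbb E_0Z'Z=nI$ because $\varepsilon^t$ is independent of $x_t$. By Proposition A.1, it remains to show that $\operatorname{Cov}(\operatorname{vec}Z)\preceq MI$.

For a finitely supported sequence $(a_t)_{t\in\mathbb Z}$ in $\mathbb R^{dp}$, put $b_s=\sum_{j\ge0}(\tilde A')^ja_{s+j}$. By stability, $(b_s)$ is summable, and

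$$\sum_ta_t'x_t=\sum_sb_s'\omega_s,\qquad a_s=b_s-\tilde A'b_{s+1}.$$

The Fourier series of the two sequences therefore satisfy $\hat a(\theta)=(I-e^{-i\theta}\tilde A')\hat b(\theta)$. Parseval's identity gives $\sum\|a_t\|^2\ge\mu_{\min}\sum\|b_s\|^2$. Since the $\omega_s$ are independent,

$$\operatorname{Var}\Big(\sum_ta_t'x_t\Big)\le\|\Sigma_0\|\sum_s\|b_s\|^2\le\frac{\|\Sigma_0\|}{\mu_{\min}}\sum_t\|a_t\|^2.$$

Thus the first block of $Z$, vectorized, has covariance at most $(M-1)I$. The second has covariance $I$. A linear form in $Z$ with coefficient vectors $v$ and $w$ on the two blocks has standard deviation at most

$$\sqrt{M-1}\,\|v\|+\|w\|\le\sqrt M\,(\|v\|^2+\|w\|^2)^{1/2}.\qquad∎$$

## Appendix B: Proofs for the Nonhierarchical Prior

### B.1. Proof of Lemma 1

The likelihood times the prior is proportional to

$$|U|^{p/2}\,|\Sigma|^{-(n+dp)/2}\exp\{-\tfrac12\operatorname{tr}\Sigma^{-1}Q(\Phi)\}. \tag{6}$$

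By (4), given $\Sigma$, the vector $\operatorname{vec}\Phi$ is normal with mean $\operatorname{vec}\hat\Phi$ and covariance $\Sigma\otimes H^{-1}$. Integrating it out leaves $|\Sigma|^{-n/2}\exp\{-\frac12\operatorname{tr}\Sigma^{-1}S\}$. This is the inverse Wishart kernel with $\nu\ge p$ degrees of freedom, so (5) holds provided $S$ is positive definite.

Now $S$ dominates the least squares residual matrix $S_{\rm LS}$, which is positive definite when $[X\ Y]$ has full column rank. This holds almost surely, because the data have a density and the Gram determinant of $[X\ Y]$ is a nonzero polynomial in them. To see that it is nonzero, set $X^{(d+1)j-1}=e_j$ for $1\le j\le p$ and all other $X^t=0$.

Finally, (4) and (5) give

$$Q(\Phi)=S+\Sigma^{1/2}G'G\Sigma^{1/2}\preceq S+\|G\|^2\Sigma\preceq(1+\eta)S\preceq(1+\eta)Q(\Phi_0).\qquad∎$$

### B.2. Proof of Theorem 1

Apply Lemma 2 at $B=\Phi$, then Lemma 1, then Lemma 2 at $B=\Phi_0$:

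$$(1-D)R(\Phi)\preceq\frac{Q(\Phi)}n\preceq(1+\eta)\frac{Q(\Phi_0)}n\preceq(1+\eta)\Big\{(1+D)\Sigma_0+\frac{\Phi_0'U\Phi_0}n\Big\}.$$

Subtract $(1-D)\Sigma_0$ and take norms. On the event $D<1$,

$$(1-D)\,\lambda_{\min}(C)\,\|\Phi-\Phi_0\|^2\le(2D+\eta+\eta D)\|\Sigma_0\|+(1+\eta)\frac{\|\Phi_0'U\Phi_0\|}n. \tag{7}$$

By A2, A3, and A5, we have $Mp/n=O((p/n)^{4/5})\to0$, so $D=o_P(1)$. By (1), $\|G\|^2=O_P(p)$. Proposition A.1, applied to a standard $\nu\times p$ matrix, gives $\|W/\nu-I\|=o_P(1)$. Hence $\eta=O_P(p/n)=o_P(1)$. With A3 and A4, inequality (7) yields $\|\Phi-\Phi_0\|=o_P(1)$. ∎

### B.3. The Almost Sure Version

This addendum is not needed for Theorem 1. We use Gaussian concentration: if $f$ is an $L$-Lipschitz function of a Gaussian vector with covariance at most $MI$, then $\Pr(f>\mathbb Ef+t)\le e^{-t^2/(2ML^2)}$ (Boucheron, Lugosi, and Massart 2013, Theorem 5.6).

Take $f=\max_i|s_i(Z)/\sqrt n-1|$, where the $s_i(Z)$ are the singular values of the matrix in Appendix A.2. Then $L=n^{-1/2}$ and $f\le D\le2f+f^2$. Since $\mathbb E_0f\to0$ and $M=O(n^{1/5})$, the Borel–Cantelli lemma gives $D\to0$ almost surely. As $\eta$ is independent of the data, (7) gives $\Pi_n(\|\Phi-\Phi_0\|>\epsilon\mid\mathcal Y)\to0$ almost surely.

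## Appendix C: Proofs for the Hierarchical Prior

Integrating (6) over $\Phi$ and $\Sigma$ gives

$$\Pi_n(dU\mid\mathcal Y)\propto|U|^{p/2}\,|H|^{-p/2}\,|S|^{-\nu/2}\,\pi_{\rm scl}(dU). \tag{8}$$

(GKM print $dp/2$ for the exponent $p/2$. The two agree in Proposition 1, where $d=1$.) The factor multiplying $\pi_{\rm scl}$ is at most $|S_{\rm LS}|^{-\nu/2}$, so the posterior is almost surely proper. A draw is obtained by sampling $U$ from (8) and then using (5), with $(G,W)$ independent of $(\mathcal Y,U)$. In particular, (7) remains valid.

### C.1. Proof of Proposition 1

Here $\mu_{\min}=1/4$, $\mu_{\max}=9/4$, and $C=\operatorname{diag}(4/3,1,\dots,1)$, so B1–B5 hold. Assumption B6 holds because

$$\pi_{\rm scl}(\lambda_{\min}(U)>1)\ge e^{-1},\qquad\pi_{\rm scl}(\|U\|>\beta n)\le e^{-\beta n/2}.$$

*Preliminary bounds.* Since $M=5$, we have $D=O_P(\sqrt{p/n})$. We work on the event $D\le1/2$, whose probability tends to one. The definition of $D$, Lemma 2, and the inequality $S\preceq Q(0)$ give

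$$\tfrac n2I\preceq X'X\preceq2nI,\qquad\|X'E\|\le2nD,\qquad\tfrac n2I\preceq S\preceq2nI.$$

Thus $\|H^{-1}\|\le2/n$. By (5), both $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are $O_P(1)$.

*The precision is large.* Since $\hat\Phi=H^{-1}(X'X\Phi_0+X'E)$ and $p\ge\sqrt n$,

$$\|\hat\Phi\|_F\le2+4\sqrt p\,D=O_P(p/\sqrt n).$$

Also $\|G\|_F=O_P(p)$, so (5) gives $\|\Phi\Sigma^{-1/2}\|_F=O_P(p/\sqrt n)$. By (6), the law of $u$ given $(\Phi,\Sigma,V,\mathcal Y)$ is $\mathrm{Gamma}(1+p^2/2,\rho)$, where

$$\rho=1+\tfrac12\operatorname{tr}(\Sigma^{-1}\Phi'V\Phi)\le1+\|\Phi\Sigma^{-1/2}\|_F^2=O_P(p^2/n).$$

Hence $\rho u\sim\mathrm{Gamma}(1+p^2/2,1)$, and its reciprocal has mean $2/p^2$. It follows that $n/u=n\rho/(\rho u)=O_P(1)$.

*The bias persists.* By (5) and the preliminary bounds,

$$\|\Phi-\Phi_0+H^{-1}U\Phi_0\|=\|H^{-1}X'E+H^{-1/2}G\Sigma^{1/2}\|=o_P(1).$$

If (2) held, we would have $\|H^{-1}U\Phi_0\|=o_P(1)$. But then

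$$\tfrac12=\|\Phi_0\|\le\|U^{-1}H\|\,\|H^{-1}U\Phi_0\|\le(1+2n/u)\,\|H^{-1}U\Phi_0\|=o_P(1),$$

which is a contradiction. ∎

### C.2. Proof of Theorem 2

Assumptions B4 and B6′ give $\|\Phi_0'U\Phi_0\|/n=o_P(1)$. Thus (2) follows from (7) exactly as in Appendix B.2. It remains to verify B6′, which is immediate in case (a).

*Case (b).* By (6), the law of $U$ given $(\Phi,\Sigma,\mathcal Y)$ is Wishart with $a+p$ degrees of freedom and scale $(V^{-1}+\Phi\Sigma^{-1}\Phi')^{-1}\preceq V$. Under $P$, therefore, $\mathbb E\|U\|\le\|V\|\,\mathbb E\|W_0\|$, where $W_0\sim\mathrm{Wishart}_{dp}(a+p,I)$.

Add to $W_0$ an independent Wishart matrix with scale $I$ and degrees of freedom in $[dp,dp+1)$, chosen so that the total degrees of freedom $k$ is an integer. Proposition A.1 with $M=1$ and $r\le4$ gives $\mathbb E\|W_0\|\le21k=O(a+p)$. Markov's inequality yields B6′.

*Case (c).* By B3 and the bound $\|X'X\|\le n(1+D)\|C\|$, there is a constant $\kappa$ such that $\|X'X\|\le\kappa n$ with probability tending to one. Fix such data, and condition on all scales except $u_g$. By (8), the law of $u_g$ is proportional to $h(u)\,q_g(du)$, where $h=|H|^{-p/2}|S|^{-\nu/2}$.

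The matrix $S$ is nondecreasing in $u$, since it is the minimum in (4) and each $Q(B)$ is nondecreasing in $u$. By the Schur complement formula, $|H|$ is a constant multiple of $|T+uI_{m_g}|$, where $T$ does not depend on $u$ and $0\preceq T\preceq\kappa nI$. Consequently, for $v\le\beta n$ and $u>2\beta n$,

$$\frac{h(u)}{h(v)}\le\gamma^{p/2},\qquad\gamma=\frac{\kappa+\beta}{\kappa+2\beta}<1.$$

Let $\delta_n=\max_gq_g(u>\beta n)$. The conditional probability that $u_g>2\beta n$ is then at most $\gamma^{p/2}\delta_n/(1-\delta_n)$. Averaging over the other scales and summing over at most $dp$ groups,

$$\Pi_n(\|U\|>2\beta n\mid\mathcal Y)\le dp\,\gamma^{p/2}\,\frac{\delta_n}{1-\delta_n}.$$

The right side tends to zero, because $p\gamma^{p/2}$ is bounded and $\delta_n\to0$. ∎
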